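# Static potentials for quantum measure transport: universal sampling and a limit on mode control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum measure transport draws samples by detecting a particle that has evolved in a designed potential. This potential varies in time, and it is redesigned after every detection when coordinates are sampled one by one. Here we ask what a one-dimensional potential can do if it never changes. We prove that a smooth static potential can carry any wavefunction arbitrarily close to any other in any prescribed time. It can also take finitely many non-overlapping inputs to independently chosen densities, so one fixed potential can run an entire triangular sampler. We then show that static potentials obey a constraint beyond unitarity and reciprocity. There are 45 real orthonormal modes on the line, and 153 on a ring, whose energy distributions overlap by at least a fixed amount in every potential. Giving these modes prescribed distinct phases therefore incurs a fixed error, whatever the strength of the potential or the propagation time.

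---

Savinson *et al.* introduced quantum measure transport (QMT) and proved that time-dependent potentials can approximate every target distribution [1]. They reach high dimensions through a sequence of one-dimensional (1D) evolutions, one for each conditional density. An optical device must then vary in two ways. Its refractive index changes along the propagation axis, and the whole profile is rewritten between photons. A static potential, which describes a fixed planar waveguide of constant cross-section, does neither.

Small-time controllability theorems for the Schrödinger equation also rely on time-dependent controls [2,3]. Static control has mainly been studied in finite dimensions. Kay showed that an engineered chain can turn a single-site excitation into almost any state, up to local phases [4]. Andrzejewski *et al.* bounded the dimension of the set of states reachable with static parameters [5]. Youssry and Peruzzo proved that cascades of waveguide arrays are universal, and found a single section to be much more limited [6]. These results do not settle the continuum problem. A potential has infinitely many parameters and can hold arbitrarily many auxiliary modes, so parameter counting excludes nothing.

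Here we show that both kinds of variation can be removed from QMT. We also exhibit a reciprocal transformation that no static 1D potential approximates. The obstruction is uniform over all potentials, and it holds for waveguide arrays with any number of auxiliary guides.

## Principles of static transport

Let $\Omega$ be the line or the periodic interval (ring) of ref. [1]. In units with $\hbar=2m=1$, propagation for a time $t'>0$ is given by

$$
U_V=\exp(-it'H_V),\qquad H_V=-\partial_x^2+V(x),\qquad V\in C_c^\infty(\Omega;\mathbb R).
$$

For every $t'>0$ and all normalized complex fields $\psi_0,\psi_1\in L^2(\Omega)$, we prove that

$$
\inf_V\|U_V\psi_0-\psi_1\|_{L^2}=0 \tag{1}
$$

(Theorem 3). This contains the 1D universal approximation theorem of ref. [1]. It also controls the output phase and needs no time dependence.

The potential divides space into small cells that behave as the sites of a chain (Supplementary Note 1). Each cell with too much probability is paired with a cell that has too little, and each pair receives its own energy. The two cells exchange probability by resonant tunnelling through all the cells between them. A fixed-point argument tunes every resonance at once (Supplementary Note 2).

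## Triangular transport without reconfiguration

Conditional sampling requires several targets from one device. Let $\psi_1,\dots,\psi_n$ be normalized inputs with disjoint supports, and let $\rho_1,\dots,\rho_n$ be arbitrary probability densities. The targets may overlap each other and the inputs. Then

$$
\inf_V\max_j\big\||U_V\psi_j|^2-\rho_j\big\|_{L^1}=0 \tag{2}
$$

(Theorem 4). Earlier detections therefore need only select where the next particle is launched. In this way, $D$ passes through the same potential sample any $D$-dimensional density to any accuracy (Corollary 5).

## Modes that no potential separates

A real static Hamiltonian has a symmetric propagator, which is the familiar reciprocity constraint. Equations (1) and (2) might suggest that there is no other restriction. A complete graph supplies one.

The real functions on the 45 edges of the complete graph on ten vertices split orthogonally into circulations and gradients. Embed these two subspaces isometrically as real fields in two disjoint intervals of the line. Each edge $e$ then gives a mode $f_e$, and these modes are orthonormal. Assign them distinct numbers $\omega_e$ of modulus one. The map $f_e\mapsto\omega_ef_e$ is unitary and symmetric, yet

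$$
\inf_{t'>0}\ \inf_V\ \max_e\|U_Vf_e-\omega_ef_e\|_{L^2}>0. \tag{3}
$$

On a ring, the same holds with 18 vertices and 153 modes (Corollary 10). The cause is that an energy measurement cannot reliably distinguish these orthogonal states in any potential (Theorem 9).

The proof uses one feature of 1D motion: the resolvent between two disjoint intervals has rank at most one on the line, and at most two on a ring. This readily excludes *exact* separation in energy. Approximate separation is harder to exclude, because each mode may occupy arbitrarily many energies, interlaced with those of the others on arbitrarily many scales. The propagator itself obeys no rank bound, since by equation (2) it can carry any number of modes across a point. We control all scales together by constructing a subharmonic function (Supplementary Notes 3 and 4).

## Discussion and outlook

In one dimension, time dependence is unnecessary for universal sampling but necessary for general mode control. Successive static segments do approximate the transformation in equation (3), by Lemma 1 and the universality of cascades [6].

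The positive results are approximation theorems. They do not bound the strength or fineness of the potential, and so do not guarantee a design within the paraxial regime. The number of launch positions generally grows exponentially with $D$. We have not optimized the numbers 45 and 153 or computed the gap in equation (3). That equation concerns fields, and we leave open whether equation (2) can fail for overlapping orthonormal inputs.

## Methods

**Conventions.** Unlabelled norms are $L^2$ or Euclidean. A *Jacobi matrix* is real, symmetric and tridiagonal, with negative entries next to the diagonal. For a finite real measure $\mu$ on $\mathbb R$ and $\operatorname{Im}z>0$, set $P\mu(z)=\int\operatorname{Im}(E-z)^{-1}\,d\mu(E)$. Then $yP\mu(iy)\to\mu(\mathbb R)$ as $y\to\infty$.

**Classical results.** We use the following facts.

- *Inverse spectral theorem* [13]. A Jacobi matrix has simple spectrum. Its ordered eigenvalues and the squared first components of its unit eigenvectors can be any increasing real sequence and any positive probability vector. The matrix depends continuously on these data.
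- *Kronecker's theorem.* If $E_1,\dots,E_N$ are rationally independent, then $\{(e^{-itE_j})_j:t>0\}$ is dense in the $N$-torus.
- *Poincaré–Miranda theorem.* A continuous map $F:[-1,1]^k\to\mathbb R^k$ has a zero if each $F_i$ is positive on one of the faces $s_i=\pm1$ and negative on the other.
- *Potential theory* [14]. A subharmonic function bounded near an isolated point extends across it by its upper limit. A nonnegative superharmonic function on the half-plane is its greatest harmonic minorant plus a Green potential. A subharmonic function lying below a Green potential is nonpositive.

---

# Supplementary information

## Supplementary Note 1. Chains inside a smooth potential

This note reduces the positive results to matrix problems. The use of three nearby point potentials to create a jump is due to Cheon and Shigehara [7]; see also ref. [8].

**Lemma 1 (Realizing a chain).** Let $I_1,\dots,I_N$ be consecutive adjacent bounded intervals, leaving a gap if $\Omega$ is a ring. Let a Jacobi matrix $J$ act on the span of their normalized indicator functions $\chi_j$. For every $\varepsilon>0$ there is $V\in C_c^\infty(\Omega;\mathbb R)$ such that $\|U_V\psi-e^{-it'J}\psi\|\le\varepsilon\|\psi\|$ on this span.

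*Proof.* Put $f=(\chi_1,\dots,\chi_N)^T$. It suffices to find $V$ and $u\in H^2(\Omega;\mathbb R^N)$ with $u-f$ and $H_Vu-Jf$ arbitrarily small. Indeed, Duhamel's formula gives

$$
\|U_Vu-e^{-it'J}u\|\le t'\|H_Vu-Ju\|.
$$

*A solution with jumps.* Let $f_j\in\mathbb R^N$ be the value of $f$ on $I_j$, and set $a_j=-\sqrt{|I_j||I_{j+1}|}\,J_{j,j+1}$. Let $p$ be continuous, linear on each $I_j$, zero at and beyond the outer ends, and equal to $a_j(f_{j+1}-f_j)$ at the $j$-th junction. Comparing the coefficients of $f_{j\pm1}$ on $I_j$ gives

$$
-p'+qf=Jf
$$

for a real scalar step function $q$.

Place a grid of mesh at most $h$ in each $I_j$, including its endpoints. On $I_j$ define

$$
w(x)=f_j+\int_{y(x)}^xp,
$$

where $y(x)$ is the nearest grid point. Then $w=f+O(h)$, and $w'=p$ away from the jumps. Every jump has the form $w_+-w_-=bp$ with $b\ne0$. At a junction, $b=1/a_j$. Midway between grid points $y<y'$, linearity of $p$ gives $b=y-y'$.

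Beyond each outer end, continue $w$ by its end value times a smooth cutoff $\zeta$ that falls from one to zero over a length $h$ and is flat at both ends. There, take $q=\zeta''/\zeta$ where $\zeta$ exceeds a small threshold, and $q=0$ otherwise. Write $\{w''\}$ for the piecewise second derivative. Choosing $h$ and then the threshold small makes both $w-f$ and $-\{w''\}+qw-Jf$ arbitrarily small.

*Removing the jumps.* At each jump insert an interval of length $2\eta$, translating the other pieces. On it, set $q=0$ and interpolate linearly through the three equally spaced values

$$
w_-,\qquad w_0=\frac\eta b(w_-+w_+),\qquad w_+.
$$

The jumps of $w'$ at these points are

$$
\Big(\frac2b-\frac1\eta\Big)w_-,\qquad
\Big(\frac b{\eta^2}-\frac2\eta\Big)w_0,\qquad
\Big(\frac2b-\frac1\eta\Big)w_+.
$$

Both approximations persist for small $\eta$. Now $w$ is continuous, and every jump of $w'$ equals $\gamma w$ for a real number $\gamma$.

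*Smoothing.* Choose a continuous, piecewise smooth, compactly supported real function $\varphi$ whose derivative has these jumps $\gamma$. Then $\tilde w=e^{-\varphi}w\in H^2$. For a mollification $\varphi_s$ of $\varphi$, set $u=e^{\varphi_s}\tilde w$ and $V=q+\varphi_s''-\{\varphi''\}$. By dominated convergence, $u\to w$ and

$$
H_Vu=e^{\varphi_s}\big[-\tilde w''-2\varphi_s'\tilde w'+\big(q-\{\varphi''\}-(\varphi_s')^2\big)\tilde w\big]\longrightarrow-\{w''\}+qw
$$

in $L^2$ as $s\to0$. Since $u$ is bounded, we may finally replace $V$ by a close $L^2$ approximation in $C_c^\infty$. ∎

## Supplementary Note 2. Resonant pairs and universality

This note proves equations (1) and (2). Adjusting the spectrum of a chain to obtain desired phases follows refs. [4,9]. The additional step is to tune many overlapping resonances simultaneously.

**Lemma 2 (Simultaneous resonances).** Let $J(s)$, $s\in[-1,1]^k$, be a continuous family of direct sums of Jacobi matrices. Suppose that it has a fixed real orthonormal eigenbasis containing disjoint pairs $(a_i,b_i)$, $1\le i\le k$. Assume that the eigenvalue of $a_i$ minus that of $b_i$ is a positive multiple of $s_i$, and that no other eigenvalues ever coincide. Let $\alpha_i,\beta_i\in\operatorname{span}_{\mathbb C}(a_i,b_i)$ satisfy

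$$
\|\alpha_i\|=\|\beta_i\|,\qquad|\langle a_i,\alpha_i\rangle|\ne|\langle a_i,\beta_i\rangle|.
$$

Then, for every $\varepsilon>0$, some Jacobi matrix $J$ has $\|e^{-it'J}\alpha_i-\beta_i\|<\varepsilon$ for all $i$.

*Proof.* Subtract $\eta>0$ from all entries next to the diagonal. The result is a Jacobi matrix, so its eigenprojections are continuous in $s$. For small $\eta$, let $v_i$ and $v_i'$ be the upper and lower unit eigenvectors arising from the $i$-th pair. As $\eta\to0$, their span tends to that of $a_i,b_i$, uniformly in $s$. Moreover, $v_i$ tends uniformly, up to sign, to $a_i$ on the face $s_i=1$ and to $b_i$ on the face $s_i=-1$. The function

$$
F_i(s)=|\langle v_i,\alpha_i\rangle|^2-|\langle v_i,\beta_i\rangle|^2
$$

thus has nonzero, opposite limits on these faces. The Poincaré–Miranda theorem gives a common zero of all $F_i$ for small $\eta$.

At this zero, the components of $\alpha_i$ and $\beta_i$ along $v_i$ have equal moduli. Since their norms agree, the moduli along $v_i'$ differ by $o(1)$, and all other components are $o(1)$. Hence one unitary that is diagonal in this eigenbasis maps every $\alpha_i$ to $\beta_i+o(1)$.

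Fix a small $\eta$. By the inverse spectral theorem, we can make the eigenvalues rationally independent while changing the eigenvectors arbitrarily little. Kronecker's theorem approximates the required phases at some time $t>0$. Multiplying the matrix by $t/t'$ finishes the proof. ∎

**Theorem 3 (Static state transport).** For every $t',\varepsilon>0$ and all normalized $\psi_0,\psi_1\in L^2(\Omega)$, there is $V\in C_c^\infty(\Omega;\mathbb R)$ with $\|U_V\psi_0-\psi_1\|<\varepsilon$.

*Proof.* By approximation, assume that both fields are normalized step functions on intervals as in Lemma 1, with $|\psi_0|\ne|\psi_1|$ on every step. The positive and negative parts of $|\psi_0|^2-|\psi_1|^2$ have equal integrals. After subdivision, the cells can therefore be matched in pairs on which this difference integrates to zero.

Let $a_i,b_i$ be the normalized indicators of the $i$-th pair, and let $\alpha_i,\beta_i$ be the restrictions of $\psi_0,\psi_1$ to its two cells. Take $J(s)$ diagonal, with entries $4i+s_i$ and $4i$ on this pair. Apply Lemma 2, sum over the pairs, and apply Lemma 1. ∎

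For several inputs, a region must both release its own input and receive the outputs of the others. We arrange this in levels, in the manner of a Rokhlin tower.

**Theorem 4 (Static conditional transport).** Let $\psi_1,\dots,\psi_n\in L^2(\Omega)$ be normalized, with $\psi_i\psi_j=0$ almost everywhere for $i\ne j$. Let $\rho_1,\dots,\rho_n$ be probability densities. For every $t',\varepsilon>0$ there is $V\in C_c^\infty(\Omega;\mathbb R)$ with $\||U_V\psi_j|^2-\rho_j\|_{L^1}<\varepsilon$ for all $j$.

*Proof.* We may assume that all inputs and targets are step functions on $M$ common intervals as in Lemma 1, with the inputs still disjointly supported.

*Flat output profiles.* Fix $\delta>0$. The functions $e^{ikx}$ tend weakly to zero in $L^2(0,1)$. By choosing $k$ successively larger and truncating cosine series, we obtain normalized complex cosine polynomials $w_1,\dots,w_n$ with $\||w_j|-1\|<\delta$ that use disjoint sets of nonzero frequencies.

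Replace them by their midpoint values on $m$ equal cells. For large $m$ these properties persist. The sampled cosines are eigenvectors of the Laplacian $\mathsf L_m$ of the path with $m$ vertices. This is a Jacobi matrix whose kernel consists of the constants.

*Blocks.* Cut each step into $L$ equal intervals, and call the union of the $l$-th intervals level $l$. A block will be a subinterval of one such interval, divided into $m$ equal cells. Given a tiling by blocks, let $\phi_j$ equal $\sqrt{\rho_j}$ times a rescaled copy of $w_j$ on every block. Then

$$
\|\phi_j\|=1,\qquad\big\||\phi_j|-\sqrt{\rho_j}\big\|<\delta.
$$

Call the normalized block eigenvectors that occur in $\phi_j$ its output modes, and call their squared coefficient moduli weights. Different $j$ use different modes. For each $j$, the weights on one level sum to $1/L$.

Tile level 1 by blocks of length at most $h$. Suppose that level $l<L$ is tiled. For each $j$, cut the part of level $l+1$ where $\psi_j\ne0$, from left to right, into pieces whose $|\psi_j|^2$-masses are the weights of $\phi_j$ on level $l$. All but at most $M$ pieces lie within a single step. Make each of these a block, and pair its constant eigenvector $a_i$ with the corresponding output mode $b_i$. Tile the rest of level $l+1$ by blocks of length at most $h$.

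Let $\alpha_i$ be the component of $\psi_j$ along $a_i$, and $\beta_i$ that of $\phi_j$ along $b_i$. Their norms are equal and nonzero. For fixed $L$, induction on the level shows that all block lengths and weights are $O(h)$. The unpaired parts of $\psi_j$ and $\phi_j$ therefore have squared norm at most $1/L+O(h)$.

*Energies.* Give each block $B$ the matrix $E_B+\kappa_B\mathsf L_m$, with $\kappa_B>0$, proceeding by level. If its constant eigenvector is $a_i$, set $E_B$ equal to the eigenvalue of $b_i$ plus $\sigma s_i$. Choose the other $E_B$ and all $\kappa_B$ to avoid further coincidences at $s=0$. Each choice excludes only finitely many values. For small $\sigma>0$, Lemma 2 applies.

With Lemma 1, we obtain $V$ such that

$$
\|U_V\psi_j-\phi_j\|\le2\sqrt{1/L+O(h)}+\delta.
$$

For normalized $\psi$, we have $\||\psi|^2-\rho_j\|_{L^1}\le2\||\psi|-\sqrt{\rho_j}\|$. It remains to take $\delta$ small, $L$ large, and then $h$ small. ∎

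**Corollary 5 (A fixed triangular sampler).** Let $\rho$ be a probability density on $\Omega^D$ and let $\varepsilon>0$. There are one static potential and finitely many inputs such that $D$ successive detections, with each input selected by the earlier outcomes, have joint density within $\varepsilon$ of $\rho$ in $L^1$.

*Proof.* Approximate $\rho$ within $\varepsilon/2$ by a histogram on a finite product grid. Its successive conditionals depend only on the bins of the earlier coordinates. Assign disjointly supported inputs to the bin histories of positive probability, including the empty history, and use any input for other histories. Theorem 4 realizes all these conditionals within $\varepsilon/(2D)$. Replacing the conditionals one at a time shows that the errors add. ∎

## Supplementary Note 3. Subharmonic weights

This note constructs weights for joining locally defined subharmonic functions. They are bounded by the *imaginary* part of a holomorphic vector. This matters because the imaginary part of the Cauchy transform of a real measure $\nu$ is bounded by $P|\nu|$, whereas its real part is not.

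The use of special subharmonic functions for such estimates follows Pichorides [10], and patching by maxima is the device of Richberg [11]. Tsirelson's theorem on triple points of harmonic measure [12] suggested that an obstruction should exist, but it is not used in the proof.

**Lemma 6 (Patching weights).** For each $k\ge2$ there are constants $\delta,C>0$ and continuous functions $\Psi_1,\dots,\Psi_k$ on $\mathbb C^k\setminus\{0\}$ with the following properties.

1. $\Psi_c(Y(z))$ is subharmonic for every holomorphic vector $Y(z)$ without zeros.
2. $0\le\Psi_c(Y)\le C|\operatorname{Im}Y|$.
3. For each $Y$ there is an index $c'$ with $|Y_{c'}|>2\delta|Y|$ such that $\Psi_{c'}(Y)\ge\Psi_c(Y)+|\operatorname{Im}Y|$ whenever $|Y_c|\le2\delta|Y|$.

*Proof.* Write $Y=X+iT$ with $X,T$ real. The function $g(w)=|\operatorname{Im}\sqrt w|$ is continuous and subharmonic on $\mathbb C$. Its Laplacian is the measure $x^{-1/2}dx$ on the positive real axis. Take a smooth function $\phi\ge0$, compactly supported in the real positive definite matrices, with $\phi(I)>0$. Define

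$$
\Psi(Y)=\int g(Y^{\mathsf T}qY)\,\phi(q)\,dq.
$$

This function is positively homogeneous of degree one and subharmonic along holomorphic curves. It is at most $C|T|$, because

$$
g(Y^{\mathsf T}qY)^2=\tfrac12\big(|Y^{\mathsf T}qY|-\operatorname{Re}Y^{\mathsf T}qY\big)\le T^{\mathsf T}qT.
$$

*Strictness near $Y^{\mathsf T}Y=0$.* Where $X$ and $T$ are linearly independent, the real linear map $q\mapsto Y^{\mathsf T}qY$ is onto $\mathbb C$. Using its value as two of the integration variables shows that $\Psi$ is smooth there, and

$$
\Delta_\zeta\Psi(Y+\zeta Z)\big|_{\zeta=0}=\int(\Delta g)(Y^{\mathsf T}qY)\,|2Y^{\mathsf T}qZ|^2\phi(q)\,dq. \tag{S1}
$$

Suppose that $Y\ne0$ and $Y^{\mathsf T}Y=0$. Then $X$ and $T$ are orthogonal and have equal length. The integral in (S1) is taken, with positive density, over the half-hyperplane

$$
X^{\mathsf T}qT=0,\qquad X^{\mathsf T}qX>T^{\mathsf T}qT.
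$$

Its boundary contains $I$, so $\phi>0$ on a relatively open part of it. If (S1) vanishes, then $Y^{\mathsf T}qZ=0$ on the whole hyperplane. Testing with $q=vv^{\mathsf T}$ for real $v\perp T$ gives $Z\in\mathbb CT$. Testing with $v\perp X$ gives $Z\in\mathbb CX$. Thus $Z=0$.

By compactness and homogeneity, (S1) is at least $c_0|Z|^2/|Y|$, with $c_0>0$, on a cone

$$
\mathcal K=\{|Y^{\mathsf T}Y|\le\kappa|Y|^2\},\qquad0<\kappa\le\tfrac12.
$$

*Separating the coordinates.* Let $\theta$ be a smooth real cutoff, homogeneous of degree zero, supported in $\mathcal K$ and equal to one near $Y^{\mathsf T}Y=0$. Put

$$
g_c(Y)=\left[(1-\theta)\frac{Y_c^2}{Y^{\mathsf T}Y}+\theta\frac{|Y_c|^2}{|Y|^2}\right]Y.
$$

These smooth maps sum to $Y$ and are holomorphic outside $\mathcal K$. Along a holomorphic curve, $|\Delta g_c(Y(z))|\le C|Y'|^2/|Y|$. For a sufficiently large constant $A$, the function $v\cdot\operatorname{Im}g_c+A\Psi$ is therefore subharmonic along such curves for every real unit vector $v$. Taking the supremum over $v$ proves property 1 for

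$$
\Psi_c=2k\big(|\operatorname{Im}g_c|+A\Psi\big).
$$

Next,

$$
|\operatorname{Im}g_c(Y)|\le C\,\frac{|Y_c|}{|Y|}\,|T|. \tag{S2}
$$

Inside $\mathcal K$, this follows from $|T|\ge|Y|/2$. Outside, write $g_c=Y_c^2Y\,\overline{Y^{\mathsf T}Y}/|Y^{\mathsf T}Y|^2$ and use

$$
\Big|\operatorname{Im}\prod_iz_i\Big|\le\sum_i|\operatorname{Im}z_i|\prod_{j\ne i}|z_j|. \tag{S3}
$$

Property 2 follows. Choose $\delta<1/(2\sqrt k)$ so small that (S2) is at most $|T|/(2k)$ when $|Y_c|\le2\delta|Y|$. Some $c'$ has $|\operatorname{Im}g_{c'}|\ge|T|/k$, which gives property 3 if $T\ne0$. If $T=0$, all weights vanish, and we choose the largest coordinate of $Y$. ∎

## Supplementary Note 4. Overlap of energy distributions

This note proves equation (3) by induction on the rank of a block of the resolvent.

### 4.1 Forms on a complete graph

Let $W$ be a set of $N$ vertices and $\mathcal E$ the edge set of the complete graph on $W$, with fixed orientations. For $\eta\in\mathbb R^W$, let $(d\eta)_{uv}=\eta_v-\eta_u$. Write $\xi_t$ for the unit circulation around an oriented triangle $t$. These circulations span a space $\mathcal C$, and

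$$
\mathbb R^{\mathcal E}=\mathcal C\oplus d\mathbb R^W
$$

is an orthogonal decomposition.

We consider complex-valued bilinear forms on $\mathcal C\times\mathbb R^W$. A vector $m\in\mathbb C^{\mathcal E}$, indexed by unoriented edges, defines the form

$$
\beta(m)(\xi,\eta)=\sum_em_e\xi_e(d\eta)_e.
$$

If $1_u$ is the indicator of a vertex, then

$$
\beta(m)(\xi_{uvw},1_u)=m_{uw}-m_{uv}. \tag{S4}
$$

For any form $B$, let $Y(B)$ be the vector of all values $B(\xi_t,1_v)$ with $v\notin t$, together with all values $B(\xi_t,1_W)$.

**Lemma 7.** $Y(B)=0$ if and only if $B=\beta(m)$ for some $m$.

*Proof.* Clearly $Y(\beta(m))=0$. Conversely, suppose that $Y(B)=0$. The identity $\xi_{uvw}+\xi_{uwx}+\xi_{uxv}=\xi_{vwx}$ shows that, for each $u$,

$$
B(\xi_{uvw},1_u)=\lambda_{uw}-\lambda_{uv}
$$

for some numbers $\lambda_{uv}$. Since $B(\xi_t,1_W)=0$, the antisymmetric function $\lambda_{uv}-\lambda_{vu}$ sums to zero around every triangle. It therefore equals $\kappa_v-\kappa_u$ for some $\kappa$. Then $m_{uv}=\lambda_{uv}+\kappa_u$ is symmetric, and $B=\beta(m)$ by (S4). ∎

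### 4.2 A subharmonic common value

If $\beta(m)$ has low rank, most of the $m_e$ agree. The next result shows that a subharmonic version of their common value survives perturbation.

**Proposition 8.** Let $r\ge0$ and $N\ge8r+2$. There is a constant $K=K(N,r)$ with the following property. Suppose that a vector $m(z)$ and a form $R(z)$ are holomorphic on an open set $G\subset\mathbb C$, and that $B=\beta(m)+R$ has rank at most $r$ everywhere. Then there is a subharmonic function $u$ on $G$ such that, for each $z\in G$,

$$
|u(z)-\operatorname{Im}m_e(z)|\le K|\operatorname{Im}R(z)| \tag{S5}
$$

for all edges $e$ avoiding some set $S(z)$ of at most $4r$ vertices.

*Proof.* We may assume that $G$ is connected. If $r=0$, equation (S4) expresses every difference $m_e-m_{e'}$ as a linear function of $R$ with real coefficients. Take $u=\operatorname{Im}m_e$ for any fixed edge.

Let $r\ge1$, and put $Y=Y(R)=Y(B)$. By Lemma 7, there are fixed linear maps $\Lambda,\Gamma$ with real coefficients such that $R=\beta(\Lambda R)+\Gamma Y$. Replacing $(m,R)$ by $(m+\Lambda R,\Gamma Y)$ preserves $B$ and changes $\operatorname{Im}m$ by $O(|\operatorname{Im}R|)$. We may thus assume that $R=\Gamma Y$, and prove (S5) with $|\operatorname{Im}Y|$ on the right.

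*The case $Y\equiv0$.* Choose a maximal family of vertex-disjoint triangles on each of which the three functions $m_e$ are not all identical. By (S4), one suitable vertex from each triangle gives a diagonal minor of $B$ that is not identically zero. The family therefore has at most $r$ members. By maximality, all $m_e$ on edges avoiding these triangles coincide. Let $u$ be their imaginary part.

*Lowering the rank locally.* Otherwise, the zeros of $Y$ are isolated. Take $\delta$ and $\Psi_c$ from Lemma 6. The open sets

$$
G_c=\{z\in G:|Y_c(z)|>\delta|Y(z)|\}
$$

cover the complement of these zeros. Write $Y_c=B(\xi_{t_0},\eta_0)$, where $\eta_0$ is $1_{v_0}$ or $1_W$. Form $W_c$ by deleting the vertices of $t_0$, and also $v_0$ in the first case. On $G_c$, set

$$
Q_c(\xi,\eta)=\frac{B(\xi,\eta_0)\,B(\xi_{t_0},\eta)}{Y_c}.
$$

The Schur complement $B-Q_c$ has rank at most $r-1$.

Restrict it to circulations and vertex functions supported in $W_c$. For $t\subset W_c$ and $v\in W_c$, both factors in the numerator of $Q_c(\xi_t,1_v)$ are coordinates of $Y$. By (S3),

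$$
|\operatorname{Im}Q_c(\xi_t,1_v)|\le3\delta^{-2}|\operatorname{Im}Y|.
$$

The restricted form is $\beta(m)+(R-Q_c)$ on the complete graph on $W_c$, and $|W_c|\ge8(r-1)+2$. Induction gives a subharmonic function $u_c$ on $G_c$ with

$$
|u_c-\operatorname{Im}m_e|\le K_1|\operatorname{Im}Y| \tag{S6}
$$

at each point, for all edges avoiding some set of at most $4+4(r-1)=4r$ vertices. Here $K_1$ depends only on $N$ and $r$.

*Patching.* Since $N\ge8r+2$, any two such exceptional sets are avoided by a common edge. Hence $|u_c-u_{c'}|\le2K_1|\operatorname{Im}Y|$ on $G_c\cap G_{c'}$. Away from the zeros of $Y$, define

$$
u(z)=\max_{c:\,z\in G_c}\big[u_c(z)+2K_1\Psi_c(Y(z))\big].
$$

By property 3 of Lemma 6, every term with $|Y_c|\le2\delta|Y|$ is dominated by a term with $|Y_{c'}|>2\delta|Y|$. Near any point $z_0$, the maximum can therefore be taken over the fixed set $\{c:z_0\in G_c\}$. Property 1 shows that $u$ is subharmonic. Property 2 and (S6) give (S5).

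In particular, $u$ is bounded near each zero of $Y$, so it extends across that point. To obtain (S5) there, take a sequence that attains the upper limit and pass to a subsequence on which $S(z)$ is constant. ∎

### 4.3 The obstruction

For probability measures $\mu$ and $\mu'$, let $\mathcal A(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ be their Hellinger affinity. It vanishes exactly when they are mutually singular.

**Theorem 9 (Unavoidable spectral overlap).** For every $r\ge1$ there is $c_r>0$ with the following property. Let $N=8r+2$, and let $\iota$ be a linear isometry from $\mathbb R^{\mathcal E}$ into the real functions of an $L^2$ space. Let $H$ be self-adjoint and commute with complex conjugation. Suppose that

$$
B(z)(\xi,\eta)=\langle\iota\xi,(H-z)^{-1}\iota d\eta\rangle,\qquad\xi\in\mathcal C,\quad\eta\in\mathbb R^W,
$$

has rank at most $r$ whenever $\operatorname{Im}z>0$. Let $f_e$ be the image of the $e$-th coordinate vector, and let $\mu_e$ be its spectral measure. Then

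$$
\sum_{e\ne e'}\mathcal A(\mu_e,\mu_{e'})\ge c_r.
$$

*Proof.* Write

$$
M_{ee'}(z)=\langle f_e,(H-z)^{-1}f_{e'}\rangle=\int\frac{d\mu_{ee'}(E)}{E-z}.
$$

The measures $\mu_{ee'}$ are real. Set $m_e=M_{ee}$ and $\nu=\sum_{e\ne e'}|\mu_{ee'}|$. The form $R=B-\beta(m)$ is linear in the off-diagonal entries of $M$, with fixed real coefficients. Thus $|\operatorname{Im}R|\le CP\nu$.

Proposition 8 gives a subharmonic function $u$ on the upper half-plane such that, at every point, at least two edges satisfy $|u-P\mu_e|\le K'P\nu$. The constant $K'$ depends only on $r$. Consequently,

$$
\min_eP\mu_e-2K'P\nu\ \le\ u-K'P\nu\ \le\ \sum_{e\ne e'}\min(P\mu_e,P\mu_{e'}).
$$

By the Herglotz representation, the greatest harmonic minorant of $\min(P\mu_e,P\mu_{e'})$ is $P(\mu_e\wedge\mu_{e'})$, where $\wedge$ denotes the largest common minorant of two measures. The right-hand side is therefore $\sum P(\mu_e\wedge\mu_{e'})$ plus a Green potential. Since the middle expression is subharmonic, the Green potential can be dropped.

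Evaluate at $z=iy$, multiply by $y$, and let $y\to\infty$. This gives

$$
1\le2K'\nu(\mathbb R)+\sum_{e\ne e'}(\mu_e\wedge\mu_{e'})(\mathbb R).
$$

The matrix measure $(\mu_{ee'})$ is positive semidefinite, so $|\mu_{ee'}|(\mathbb R)\le\mathcal A(\mu_e,\mu_{e'})$. Also, $(\mu_e\wedge\mu_{e'})(\mathbb R)\le\mathcal A(\mu_e,\mu_{e'})$. The theorem follows with $c_r=1/(2K'+1)$. ∎

**Corollary 10 (No static realization).** Set $r=1$ on the line and $r=2$ on a ring, so that $n=\binom{8r+2}{2}$ is 45 or 153. Choose $\iota$ so that $\iota\mathcal C$ and $\iota d\mathbb R^W$ are supported in two disjoint intervals. Let the $\omega_e$ be distinct numbers of modulus one, with minimum separation $\gamma$. Then every real $V\in C_c^\infty(\Omega)$ and every $t'>0$ satisfy

$$
\max_e\|U_Vf_e-\omega_ef_e\|\ge\frac{c_r\gamma}{2n(n-1)}.
$$

For any $r\ge1$, the same bound holds for the propagator of a real symmetric matrix $H$ of any size with $H_{ij}=0$ for $|i-j|>r$, when the two subspaces lie on opposite sides of a cut.

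*Proof.* On the line, the Green function factors as $G_z(x,y)=a_z(x)b_z(y)$ for $x<y$, so $B$ has rank at most one. On a ring, $(H_V-z)^{-1}\iota d\eta$ solves a homogeneous second-order equation on the interval supporting $\iota\mathcal C$, so the rank is at most two. For a band matrix, the off-diagonal block of the resolvent factors through that of $H$, which has rank at most $r$. Theorem 9 applies in each case.

Let $\varepsilon$ be the maximum error. By the triangle and Cauchy–Schwarz inequalities, for $e\ne e'$,

$$
\gamma\,\mathcal A(\mu_e,\mu_{e'})\le\int\big(|\exp(-it'E)-\omega_e|+|\exp(-it'E)-\omega_{e'}|\big)\sqrt{d\mu_e\,d\mu_{e'}}\le2\varepsilon.
$$

Summing over the $n(n-1)$ ordered pairs gives the bound. ∎
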